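\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Hil}{\mathbb{H}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Dict}{\mathcal{D}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\mukrr}{\widehat{\mu}_{\mathrm{krr}}}
\newcommand{\tauhat}{\widehat{\tau}}
\newcommand{\abar}{\overline{\alpha}}
\newcommand{\hn}[1]{\|#1\|_{\Hil}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\bf\Large Kernel-based off-policy estimation from adaptive data:\\[3pt]
The price of adaptivity for Sobolev and Mat\'ern kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
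\end{center}

\begin{abstract}
When the regression function lies in a kernel ball and the design does not depend on the outcomes, the optimal error for a linear functional is given by an explicit risk functional, with or without overlap. We ask by what factor this benchmark, evaluated on the realized design, must be inflated when actions depend on earlier outcomes. We consider Sobolev (Mat\'ern) kernels of smoothness $\nu$ on a $d$-dimensional cube, with i.i.d.\ uniform states, continuous actions and Gaussian noise. For evaluation at an interior point, the factor is at most polylogarithmic in the sample size $n$ if and only if $d=1$ or $\nu\le1$. Otherwise it is polynomial, and we determine its exponent whenever $\nu\le2$ or the state dimension is at most $16$. With no states, the factor is $n^{\alpha}$ up to logarithms, where $\frac1{2\alpha}=2+\frac{2\nu}{d-1}+\frac{\nu}{\nu-1}$. This gives the optimal width, relative to the posterior standard deviation, of arbitrarily centered online confidence intervals for Mat\'ern kernels. For the value of a smooth deterministic policy with a scalar interior action, with $d\ge2$ and $\nu>1$, the factor is $n^{(d-1)/(4\nu+4d-4)}$ up to logarithms. The lower bounds use only three batches and apply to all estimators, even those that know the behavioral policy. The upper bounds hold for all adaptive policies and do not use this knowledge.
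\end{abstract}

\section{Introduction}

Many data sets used for causal inference and off-policy evaluation come from bandit algorithms, adaptive trials or sequential experiments. In each round $t$, a state $X_t$ arrives, an action $A_t$ is chosen in light of the past, and an outcome $Y_t$ with mean $\mu^*(X_t,A_t)$ is recorded. Afterwards, an analyst wants to estimate a linear functional $\LL(\mu^*)$, such as the mean outcome at one state-action pair or the value of a new policy. Adaptive rules tend to concentrate their actions, so overlap between the data and the target cannot be assumed.

For i.i.d.\ data, Mou, Ding, Wainwright and Bartlett~\cite{MDWB} showed how to dispense with overlap when $\mu^*$ lies in a ball of a reproducing kernel Hilbert space (RKHS) $\Hil$. The optimal error is a modulus of continuity. Under regularity conditions, kernel ridge regression attains it without knowing the behavioral policy. With $U_t=(X_t,A_t)$, unit radius and unit noise, the sample version of their risk functional is
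\begin{align}\label{eq:V}
V_n(\LL):=\sup\Big\{\LL(f)\;\Big|\;\hn{f}^2+\sum_{t=1}^n f^2(U_t)\le1\Big\}.
\end{align}
For evaluation at a point, $V_n$ is also the posterior standard deviation of Gaussian process regression. Their paper closes by suggesting that this framework may extend to adaptively collected data.

A closely related question is open for kernel bandits~\cite{VSJ}. The standard guarantees for adaptive data multiply $V_n$ by the square root of an effective dimension, which is polynomial in $n$ for Sobolev and Mat\'ern kernels. Such a factor cannot be removed in general~\cite{Lat}. For a prescribed kernel, however, the policy can only choose points of the domain, and it is not clear how much damage it can do. We show that the answer depends on the zero sets of smooth functions, and that it has a phase transition.

\subsection{An illustrative example}\label{sec:example}

Take two action coordinates $(z,y)$. Suppose that near the line $y=0$, the regression function is $\xi y+\theta(z)$. Here $\xi=\pm1$ is an unknown slope, and $\theta$ is a sum of $m$ small bumps with unknown heights. The target is the value at a point slightly above the line, and its sign is $\xi$.

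Suppose that the data contain samples on the line, together with samples slightly off the line at each bump. Comparing the two appears to measure the slope. If each bump contributes a constant amount of information, then $V_n$ reports that the slope is known to within $m^{-1/2}$.

We construct a policy for which this information is spurious. It chooses the off-line heights from earlier outcomes, so that the hypotheses $\xi=\pm1$ make the same prediction at every sampled point. The law of the data then does not depend on $\xi$, and every estimator errs by about $\sqrt m\,V_n$.

The construction needs a well-defined slope, which requires $\nu>1$. It also needs a zero set with room for many bumps, which requires $d\ge2$. Our upper bound shows that both conditions are necessary. For the Mat\'ern-$5/2$ kernel with no states, the exponents of $n$ in the factor multiplying $V_n$ are as follows.
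\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d=10$\\
\midrule
Self-normalized bound & $1/12$ & $1/7$ & $1/3$\\
Self-normalized bound with retuned ridge & $1/14$ & $1/9$ & $1/5$\\
Optimal exponent (this paper) & $0$ & $3/52$ & $9/76$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Our contributions}

All results concern the Sobolev model of Section~\ref{sec:setup}.
\begin{itemize}
\item First, for $d\ge2$ and $\nu>1$, we prove polynomial lower bounds on the price of adaptivity. They cover point evaluation, and the value of a smooth policy with a scalar action. In the second case, the risk functional can report the parametric rate although no estimator attains it. We also show that kernel ridge regression with its usual tuning can diverge on pure noise after two batches.
\item Second, we give an estimator that is valid under every adaptive policy. For point evaluation, it pays a polylogarithmic price when $d=1$ or $\nu\le1$. In the other cases it matches our lower bound up to logarithms, provided that $\nu\le2$ or the state dimension is at most $16$. It also matches our lower bound for policy values up to logarithms.
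\item Third, we show that the same phase transition governs point evaluation with a binary treatment, though we do not determine the exponent there.
\end{itemize}

\paragraph{Notation:} The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on a failure probability $\delta$. They may depend on the dimensions, the space $\Hil$ and the target. All statements are for $n$ larger than such a constant. We write $\delta_u$ for evaluation at $u$, and $\avg_Z$ for the Lebesgue average over a set $Z$.

\subsection{Related work}

\paragraph{Linear functionals without overlap:} Moduli of continuity characterize the risk of linear functionals in fixed-design Gaussian regression~\cite{Don}. The paper~\cite{MDWB} develops the i.i.d.\ theory for kernel classes. Our continuous-action and binary-treatment models are adaptive counterparts of its two examples.

\paragraph{Online confidence intervals:} Self-normalized bounds for ridge regression were developed in~\cite{APS,AY,CG}. Whitehouse et al.~\cite{WWR} improve their consequences for Mat\'ern kernels by enlarging the ridge parameter. Janz et al.~\cite{JBG} use independent models on the cells of an adaptive partition. Vakili, Scarlett and Javidi~\cite{VSJ} ask how small the multiplier of the posterior standard deviation can be. Their intervals are centered at the posterior mean, whereas we allow any center and treat the posterior mean separately.

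\paragraph{Lower bounds under adaptivity:} Lattimore~\cite{Lat} shows that a continuous-time version of the self-normalized bound cannot be improved in general. Khamaru et al.~\cite{KDLMW} and Lin et al.~\cite{LYGKZ} give lower bounds for adaptive linear models. From this line of work we take the idea of choosing a covariate to cancel an estimated effect, and of accumulating the damage over many nuisance coordinates. Those constructions are free to design the feature vectors. Ours must use point evaluations of a given Sobolev kernel.

\paragraph{Inference from bandit data:} Online debiasing, adaptive weighting and batched methods restore asymptotic normality under exploration or regularity conditions~\cite{DMST,HHZWA,ZJM,LBKRK}. We impose no such conditions on the policy.

\paragraph{Tools:} Our estimator minimizes a norm subject to constraints on residual correlations, as in Nemirovskii~\cite{Nem} and the Dantzig selector~\cite{CT}. Its analysis modifies the adaptive partitions of Birman and Solomjak~\cite{BS}. That a nearly polynomial function has a zero set of controlled size goes back to Yomdin~\cite{Yom}; we prove the version that we need.

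\section{Problem set-up and preview}

\subsection{Problem set-up and some examples}\label{sec:setup}

Let $d=d_x+d_a$ with $d_x\ge0$ and $d_a\ge1$, and let $\U=[0,1]^d$. In round $t$, the state $X_t$ is uniform on $[0,1]^{d_x}$ and independent of the past. A possibly randomized \emph{behavioral policy} chooses $A_t\in[0,1]^{d_a}$ from $X_t$ and the earlier data. We then observe
\[
Y_t=\mu^*(U_t)+\varepsilon_t,\qquad U_t=(X_t,A_t),
\]
where $\varepsilon_t\sim N(0,1)$ is independent of $U_t$ and the past. A policy has \emph{$B$ batches} if the rounds are split into $B$ fixed consecutive groups, and actions depend on outcomes only through those of earlier groups.

We assume that $\hn{\mu^*}\le1$, where $\Hil$ is an RKHS equal to the Sobolev space $H^s(\U)$, with an equivalent norm, and
\[
s=\nu+d/2,\qquad \nu>0.
\]
The Mat\'ern kernel of smoothness $\nu$ is the standard example. We study two targets.
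\begin{description}
\item[One-point functional:] $\LL=\delta_{u_0}$ for an interior point $u_0$. The case $d_x=0$ is the setting of kernel bandits and Bayesian optimization.
\item[Policy value:] $\LL_T(f)=\int f(x,T(x))\,dx$, where $d_x\ge1$, $d_a=1$, and $T$ is a deterministic target policy, such as a dosing rule.
\end{description}

The \emph{price of adaptivity} $\beta_n(\LL)$ is the infimum of all $\beta$ for which some estimator $\tauhat$ satisfies
\begin{align}\label{eq:price}
\Prob\big(|\tauhat-\LL(\mu^*)|\le\beta\,V_n(\LL)\big)\ge3/4
\end{align}
for every behavioral policy and every $\mu^*$ in the unit ball.

\subsection{Moving beyond self-normalized bounds}

\paragraph{Recap of known results:} Let $\mukrr$ minimize $\sum_t(Y_t-f(U_t))^2+\hn{f}^2$. This is the tuning used in~\cite{MDWB}, and it gives the Gaussian process posterior mean. Suppose that, given the design and a function $g\in\Hil$, the vector $(Y_t-g(U_t))_t$ is centered Gaussian with covariance at most the identity. The usual bias-variance decomposition then gives
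\begin{align}\label{eq:krr}
|\LL(\mukrr)-\LL(g)|\le V_n(\LL)\,\big(\hn{g}+|G|\big),\qquad G\sim N(0,1).
\end{align}
Thus $\beta=3$ suffices in~\eqref{eq:price} for one-batch policies. For each fixed design, the order $V_n$ is optimal~\cite{Don}. The price therefore compares an adaptive design with the same design chosen in advance.

For general policies, self-normalized bounds combined with estimates of the information gain~\cite{VKP} give the exponent $d/(4\nu+2d)$. Enlarging the ridge parameter as in~\cite{WWR} lowers it to $d/(4\nu+4d)$.

\paragraph{The new exponents:} Set $\alpha=0$ if $d=1$ or $\nu\le1$. Otherwise define $\alpha$ by the first equation below. For $d\ge2$, define $\abar$ by the second:
\begin{align}\label{eq:alpha}
\frac1{2\alpha}=2+\frac{2\nu}{d-1}+\frac{2\nu+d_x}{2(\nu-1)},
\qquad\qquad
\frac1{2\abar}=2+\frac{2\nu}{d-1}.
\end{align}
The exponent $\abar$ is the retuned self-normalized exponent with $d$ replaced by $d-1$, the dimension of a zero set. The additional term in $\alpha$ arises because only a shrinking neighborhood of $u_0$ matters.

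\section{Main results and their consequences}

\subsection{Lower bounds}

For $d\ge2$ and $\nu>1$, put
\[
\alpha_-:=\min\Big\{\alpha,\;\frac{\nu}{4\nu+2d_x}\Big\}.
\]
If $d_x(\nu-2)\le2\nu^2$, then $\frac{2\nu+d_x}{2(\nu-1)}\ge\frac{d_x}{\nu}$, and hence $\alpha_-=\alpha$. This covers every $d_x$ when $\nu\le2$, and every $\nu$ when $d_x\le16$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $\nu>1$. In each case below, there is a three-batch policy with the following property. For every estimator $\tauhat$, possibly randomized and tailored to this policy, there is a $\mu^*$ with $\hn{\mu^*}\le1$ under which the displayed event has probability at least $0.45$.
\begin{enumerate}
\item[(a)] For an interior point $u_0$,
\[
|\tauhat-\mu^*(u_0)|\ge c\,n^{\alpha_-}\,V_n(\delta_{u_0}).
\]
\item[(b)] For $d_a=1$ and an infinitely differentiable policy $T:[0,1]^{d_x}\to(0,1)$,
\[
V_n(\LL_T)\le Cn^{-1/2}\qquad\text{and}\qquad|\tauhat-\LL_T(\mu^*)|\ge c\,n^{\abar-1/2}.
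\]
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:lower} for the proof.

\medskip
Kernel ridge regression can fare much worse than this.

\begin{proposition}\label{prop:krr}
Let $d\ge2$ and $\nu>1$, and let $u_0$ be an interior point. There is a two-batch policy such that, when $\mu^*=0$,
\[
|\mukrr(u_0)|\ge c\,n^{\frac{d-1}{2(2\nu+d-1)}}\qquad\text{with probability at least }0.9.
\]
\end{proposition}
\noindent See Section~\ref{sec:krr} for the proof. Since $V_n(\delta_{u_0})\lesssim1$, an interval centered at the posterior mean needs a multiplier of at least this order. The exponent is strictly larger than $\alpha$.

\subsection{Achieving the lower bounds}

Our estimator checks residuals against a fixed dictionary of piecewise polynomials. A \emph{window} is the concentric triple of a dyadic cube of side at most one that meets $\U$. All cubes are taken half-open. Fix a large constant $C_0$. Call a pair $(Q,P)$ \emph{admissible} if:
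\begin{itemize}
\item $Q$ is obtained from a window by repeated dyadic subdivision, and has side at least $n^{-C_0}$;
\item $P$ is a polynomial of degree less than $s$ whose coefficients, after rescaling $Q$ to the unit cube, are multiples of $n^{-C_0}$ bounded by $n^{C_0}$.
\end{itemize}
An ordered list of admissible pairs defines a function. Its value at $u$ is $P(u)$ for the first pair with $u\in Q$, and zero if there is no such pair. Let $\Dict_M$ consist of the functions defined by lists of length at most $M$. There are polynomially many admissible pairs, so $\log|\Dict_M|\lesssim M\log n$.

\paragraph{The procedure:} Given $\delta\in(0,1)$, let $\Lambda=\log(4|\Dict_M|/\delta)$. At time $t$, let $\muhat_t$ be the function of smallest $\Hil$-norm satisfying
\begin{align}\label{eq:constraint}
\Big|\sum_{i\le t}\psi(U_i)\big(Y_i-f(U_i)\big)\Big|\le\frac18\sum_{i\le t}\psi^2(U_i)+4\Lambda\qquad\text{for all }\psi\in\Dict_M.
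\end{align}
Set $\muhat_t=0$ if there is no such function.

\begin{theorem}\label{thm:upper}
Let $\nu>0$. For every behavioral policy and every $\mu^*$ with $\hn{\mu^*}\le1$, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With $M=\lceil Cn^{2\alpha}\log^2n\rceil$, simultaneously for all $t\le n$ and $u\in\U$,
\[
|\muhat_t(u)-\mu^*(u)|\lesssim\Big\{n^{\alpha}\log^{3/2}n+\sqrt{\log(1/\delta)}\Big\}\,V_t(\delta_u).
\]
\item[(b)] Let $d\ge2$ and $d_a=1$. With $M=\lceil Cn^{2\abar}\log^2n\rceil$, simultaneously for all $t\le n$ and all policies $T$ with a given Lipschitz bound,
\[
|\LL_T(\muhat_t)-\LL_T(\mu^*)|\lesssim\Big\{n^{\abar}\log^{3/2}n+\sqrt{\log(1/\delta)}\Big\}\,V_t(\LL_T).
\]
\end{enumerate}
\end{theorem}
\noindent See Section~\ref{sec:upper} for the proof.

\medskip
Two observations explain the gain over self-normalized bounds. First, to detect an error $g=\muhat_t-\mu^*$ on an arbitrary design, it suffices to approximate $g$ with small \emph{relative} error. Fine resolution is then needed only near the zeros of $g$. Second, we may restrict attention to windows on which $g$ is close to a polynomial. On such windows, the zeros occupy a set of dimension $d-1$.

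The proof only uses that the noise is conditionally $1$-sub-Gaussian. It uses the law of the states only in part (a), and only when $\alpha>0$.

\subsection{Consequences for some concrete examples}

\subsubsection{Continuous actions and kernel bandits}

The two theorems immediately give the following.

\begin{corollary}\label{cor:main}
Let $u_0$ be an interior point.
\begin{enumerate}
\item[(a)] If $d=1$ or $\nu\le1$, then $\beta_n(\delta_{u_0})\lesssim\log^{3/2}n$.
\item[(b)] If $d\ge2$ and $\nu>1$, then $n^{\alpha_-}\lesssim\beta_n(\delta_{u_0})\lesssim n^{\alpha}\log^{3/2}n$. The exponents agree when $d_x(\nu-2)\le2\nu^2$, and in particular when $d_x=0$.
\item[(c)] Under the conditions of Theorem~\ref{thm:lower}(b), we have $n^{\abar}\lesssim\beta_n(\LL_T)\lesssim n^{\abar}\log^{3/2}n$.
\end{enumerate}
\end{corollary}

For example, consider the Mat\'ern-$3/2$ or Mat\'ern-$5/2$ kernel in dimension at least two. No method can then deliver online intervals within polylogarithmic factors of the posterior standard deviation. For the Mat\'ern-$1/2$ kernel, such intervals exist in every dimension. Wherever our bounds match, knowing the behavioral policy improves the worst-case price by at most a polylogarithmic factor.

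\subsubsection{A binary treatment}

Now let $X_t$ be uniform on $[0,1]^d$, and let the policy choose $A_t\in\{0,1\}$. The outcome $\mu^*(X_t)+\varepsilon_t$ is seen only if $A_t=1$. Define $V_n$ by summing over the observed rounds, and let $\beta_n^{\mathrm{bin}}$ be the resulting price.

\begin{corollary}\label{cor:binary}
Let $u_0$ be an interior point. If $d=1$ or $\nu\le1$, then $\beta_n^{\mathrm{bin}}(\delta_{u_0})\lesssim\log^{3/2}n$. Otherwise $\beta_n^{\mathrm{bin}}(\delta_{u_0})\gtrsim n^{2\alpha_0/(d+2)}$, where $\alpha_0>0$ is the value of $\alpha$ at $d_x=0$.
\end{corollary}
\noindent See Section~\ref{sec:binary} for the proof.

\section{Proofs}

We identify each $f\in\Hil$ with an extension to $\R^d$ of comparable $H^s$-norm. Put $p=\lceil\nu\rceil-1$. For a cube $Q$, let $|f|_Q$ be the top-order Sobolev--Slobodeckij seminorm of order $s$ on $Q$. We use the following standard facts, which are justified in Appendix~\ref{app}.

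\begin{lemma}\label{lem:sob}
Consider cubes of side $\ell\le3$.
\begin{enumerate}
\item[(a)] For each $f$ and $Q$, there is a polynomial $P_Q$ of degree less than $s$ with
\[
\|\nabla^i(f-P_Q)\|_{L^\infty(Q)}\lesssim\ell^{\nu-i}|f|_Q\qquad\text{for }0\le i\le p.
\]
Moreover, $\sum_Q|f|_Q^2\lesssim\hn f^2$ over any family of cubes with bounded overlap.
\item[(b)] We have $\|f\|_{C^p}\lesssim\hn f$. At distances $v\lesssim1$, the modulus of continuity of $\nabla^pf$ is at most $C\hn f\,v^{\nu-p}\sqrt{\log(e+1/v)}$. The logarithm is needed only for integer $\nu$.
\item[(c)] Let $Q_i$ be cubes of the same side $\ell$, with bounded overlap. Let $\chi_i$ be smooth and supported in the concentric cube of side $3\ell/4$, with $|\nabla^j\chi_i|\lesssim\ell^{-j}$ for $0\le j\le\lceil s\rceil$. Then
\[
\Big\|\sum_i\chi_if_i\Big\|_\Hil^2\lesssim\sum_i\Big(\ell^{-2\nu}\|f_i\|_{L^\infty(Q_i)}^2+|f_i|_{Q_i}^2\Big).
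\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first describe a sampling scheme and show that it makes $V_n$ small. We then choose the sampling heights so that the data reveal nothing about the sign of the target.

\subsubsection{The sampling scheme}

Write $u=(z,y)$, where $y$ is the last action coordinate. Given a small $r>0$, we change the coordinate $y$ so that the target lies at height $r$. In part (a), we translate so that $u_0=(z_0,r)$. In part (b), we replace $y$ by $y-T(z)+r$. These smooth changes alter Sobolev norms by bounded factors.

For some constant $y_1>0$, all heights in $[-2y_1,2y_1]$ are available to the policy. Fix a smooth compactly supported function $\lambda$ such that
\[
\lambda(y)=y\ \text{ near }0,\qquad\lambda(y)=y-y_1\ \text{ near }y_1,\qquad\lambda(-y_1)=0.
\]
A round played at height $-y_1$ is called \emph{idle}. All regression functions constructed below vanish there.

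Let $Z\subset[0,1]^{d-1}$ be a cube of side $\rho$, divided into $m$ cells $Z_j$ of side $\ell=\rho m^{-1/(d-1)}$. In part (a), take $Z=z_0+[\rho,2\rho]^{d-1}$. In part (b), take $Z=[0,1]^{d-1}$. Let $\phi_j$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, each supported in the cube of side $3\ell/4$ concentric with $Z_j$. Let $\chi$ be smooth, equal to one on $[-\frac14,\frac14]$, and supported in $[-\frac38,\frac38]$.

Split the rounds into four nearly equal blocks, numbered $0$ to $3$. Blocks $0$ and $1$ form the first batch.
\begin{itemize}
\item In each of blocks $1,2,3$, every cell has a quota of $k$ rounds. A round is assigned to an unfilled cell whose projection onto the state coordinates contains $X_t$. The other coordinates of $z$ are drawn uniformly in that cell. Unassigned rounds are idle.
\item In part (b), block $0$ is idle. In part (a), it fills in the same way a quota of $\lceil h^{-2\nu}\rceil$ rounds at height zero in the \emph{anchor} cube $z_0+[0,h]^{d-1}$, where $h\le\rho$.
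\end{itemize}
Our parameters will satisfy $m\to\infty$, $k/\log m\to\infty$, and
\begin{align}\label{eq:quota}
n\rho^{d_x}\ge16mk,\qquad\text{and in part (a)}\qquad nh^{d_x}\ge16\lceil h^{-2\nu}\rceil,\quad nh^{d_x}\to\infty.
\end{align}
By Chernoff's bound, all quotas are met with probability $1-o(1)$. We condition on this event. It depends only on which cells contain the states, so the assigned $z$'s remain independent and uniform in their cells.

Let $\mathcal G$ be the $\sigma$-field generated by all the $z$-coordinates. These do not depend on the outcomes. Let $I_{ij}$ be the sum of $\phi_j^2(z)$ over the quota of cell $j$ in block $i$. By Hoeffding's inequality,
\begin{align}\label{eq:info}
ck\le I_{ij}\le k\qquad\text{for all }i,j,\text{ with probability }1-o(1).
\end{align}

\subsubsection{The design appears informative}

For a function $\zeta$ on $Z$ with $|\zeta|\lesssim1$, define
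\[
\LL_0(f)=\avg_{z\in Z}\zeta(z)f(z,0),\qquad\LL_1(f)=\avg_{z\in Z}\zeta(z)\,\partial_yf(z,0).
\]

\begin{lemma}\label{lem:apparent}
Let $a\le\ell/\sqrt m$. Given $\mathcal G$, let $a_j\sim N(0,s_j^2)$ be independent. Suppose that, with probability $1-o(1)$, we have $s_j\asymp a$ for all $j$, block $1$ is played at height zero, and a fixed later block is played at heights $a_j\phi_j(z)$. Then, with probability at least $0.99-o(1)$,
\[
V_n(\LL_0)\lesssim\frac1{\sqrt{mk}},\qquad V_n(\LL_1)\lesssim\frac1{\sqrt m}+\frac1{a\sqrt{mk}}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:V}, $V_n$ is a seminorm satisfying
\[
V_n\Big(\sum_tc_t\delta_{U_t}\Big)\le\|c\|_2\qquad\text{and}\qquad V_n(\LL)\le\|\LL\|_*,
\]
where $\|\cdot\|_*$ is the dual norm. This is a Hilbert norm, so second moments of independent centered functionals add. Since $\nu>1$, evaluations of $f$ and of $\partial_yf$ have bounded dual norm.

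Let $z_{ji}$ and $z'_{ji}$, for $i\le k$, be the positions in cell $j$ in block $1$ and in the later block. The functional $(mk)^{-1}\sum_{j,i}\zeta(z_{ji})\delta_{(z_{ji},0)}$ has coefficient norm $O((mk)^{-1/2})$. Its mean is $\LL_0$, and its mean squared deviation in dual norm is $O(1/(mk))$. Markov's inequality gives the first bound.

For the second bound, let $Q_j=Z_j\times[-\ell/2,\ell/2]$. We have
\begin{align}\label{eq:taylor}
|f(z,y)-f(z,0)-y\,\partial_yf(z,0)|\lesssim|y|\Big\{\frac{|y|}{\ell}\hn f+|f|_{Q_j}\Big\}\qquad\text{on }Q_j.
\end{align}
Indeed, Lemma~\ref{lem:sob} gives $|\nabla(f-P_{Q_j})|\lesssim|f|_{Q_j}$ and $|\nabla P_{Q_j}|\lesssim\hn f$ on $Q_j$. Equivalence of norms on polynomials then gives $|\nabla^2P_{Q_j}|\lesssim\hn f/\ell$.

Choose polynomials $w_j$ of degree less than $s$ such that $\avg_{Z_j}w_j\phi_jP=\avg_{Z_j}\zeta P$ for every polynomial $P$ of degree less than $s$. The Gram matrix with weight $\phi_j$ is positive definite, so they exist. By scaling, $|w_j|\lesssim1$ on $Z_j$. Consider
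\[
\widehat\LL(f)=\frac1{mk}\sum_{j}\frac{a_j}{s_j^2}\sum_i\Big\{w_j(z'_{ji})f\big(z'_{ji},a_j\phi_j(z'_{ji})\big)-w_j(z_{ji})f(z_{ji},0)\Big\}.
\]
All expectations below are restricted to the $\mathcal G$-measurable event that $s_j\asymp a$ for all $j$. Since $a\le\ell/\sqrt m$, we also have $\max_j|a_j|\le\ell/4$ with probability $1-o(1)$.

The squared coefficient norm of $\widehat\LL$ has expectation $O(1/(mka^2))$. It remains to bound $\|\widehat\LL-\LL_1\|_*$. Put $R_j=a_j^2/s_j^2$, and write $\widehat\LL=\mathcal T_1+\mathcal T_2+\mathcal T_3$, where
\begin{align*}
\mathcal T_1(f)&=\frac1{mk}\sum_j\frac{a_j}{s_j^2}\sum_i\big\{w_j(z'_{ji})f(z'_{ji},0)-w_j(z_{ji})f(z_{ji},0)\big\},\\
\mathcal T_2(f)&=\frac1{mk}\sum_jR_j\sum_i(w_j\phi_j)(z'_{ji})\,\partial_yf(z'_{ji},0),
\end{align*}
and $\mathcal T_3$ collects the Taylor remainders.

Averaging first over the $a_j$ and then over the positions shows that $\|\mathcal T_1\|_*^2$ has expectation $O(1/(mka^2))$.

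In $\mathcal T_2$, replace each $R_j$ by its mean $1$, and each sample average by its mean. The squared dual norm of the change has expectation $O(1/m)$. By the choice of $w_j$ and Lemma~\ref{lem:sob}(a), the result differs from $\LL_1(f)$ by at most
\[
\frac Cm\sum_j\ell^{\nu-1}|f|_{Q_j}\lesssim\frac{\hn f}{\sqrt m}.
\]

Finally, \eqref{eq:taylor} and the Cauchy--Schwarz inequality give
\[
\|\mathcal T_3\|_*\lesssim\frac1m\sum_j\frac{R_j|a_j|}{\ell}+\frac1m\Big(\sum_jR_j^2\Big)^{1/2}.
\]
The right-hand side has expectation $O(a/\ell+m^{-1/2})=O(m^{-1/2})$. Markov's inequality completes the proof.
\end{proof}

We record the consequence for point evaluation. By Lemma~\ref{lem:sob}(b), $\nabla f$ is H\"older with exponent $\gamma=\min\{\nu-1,1\}$ when $\nu\ne2$, and with any exponent $\gamma<1$ when $\nu=2$. Choose $\zeta$ so that $\avg_Z\zeta P=P(z_0)$ for all polynomials of degree less than $s$. By scaling, we may take $|\zeta|\lesssim1$. Lemma~\ref{lem:sob}(a), on a cube of side $2\rho$, gives
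\[
|\LL_1(f)-\partial_yf(z_0,0)|\lesssim\rho^{\nu-1}\hn f.
\]
The same polynomial reproduction on the anchor cube has bias $O(h^\nu)\hn f$. Combined with the argument for $\LL_0$, it gives $V_n(\delta_{(z_0,0)})\lesssim h^\nu$ with probability at least $0.99$. A Taylor expansion in $y$ now shows that, with probability at least $0.98-o(1)$,
\begin{align}\label{eq:point}
V_n(\delta_{u_0})\lesssim h^\nu+r\Big\{\frac1{\sqrt m}+\frac1{a\sqrt{mk}}+\rho^{\nu-1}+r^\gamma\Big\}.
\end{align}

\subsubsection{The data are uninformative}

\paragraph{Construction of problem instances:} Let $k=\lceil C_1m\ell^{-2\nu}\rceil$ and $\eta=k^{-1/2}$. Draw a uniform sign $\xi$ and independent variables $\theta_j\sim N(0,\eta^2)$. Set
\begin{align}\label{eq:prior}
\mu^*(z,y)=\xi b\,\lambda(y)+\sum_{j=1}^m\theta_j\phi_j(z)\Big\{\chi\Big(\frac y\ell\Big)+\xi\,\chi\Big(\frac{y-y_1}\ell\Big)\Big\}.
\end{align}
Lemma~\ref{lem:sob}(c) gives $\hn{\mu^*}\lesssim b+\ell^{-\nu}\|\theta\|_2$. For a small constant $b$ and a large constant $C_1$, we therefore have $\hn{\mu^*}\le1$ with probability $1-o(1)$.

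\paragraph{The policy:} Condition on $\mathcal G$. The cells are treated independently, so we fix one and drop the index $j$. Below, $\sum_{(i)}$ denotes a sum over its quota in block $i$.

\emph{Block 1.} Play at height $0$. The outcomes are $Y=\theta\phi(z)+\varepsilon$, and their law does not depend on $\xi$. Given them and $\xi$, we have $\theta\sim N(e_1,v_1)$, where
\[
v_1=(k+I_1)^{-1},\qquad e_1=v_1\textstyle\sum_{(1)}\phi(z)Y.
\]

\emph{Block 2.} Play at height $y_1-e_1\phi(z)/b$. The outcomes are
\[
Y=\theta'\phi(z)+\varepsilon,\qquad\text{where }\theta'=\xi(\theta-e_1).
\]
Given the past, $\theta'\sim N(0,v_1)$ for either value of $\xi$. Hence the conditional law of these outcomes does not depend on $\xi$. Given also these outcomes, $\theta'\sim N(e_2,v_2)$, where
\[
v_2=(k+I_1+I_2)^{-1},\qquad e_2=v_2\textstyle\sum_{(2)}\phi(z)Y.
\]

\emph{Block 3.} Play at height $-e_2\phi(z)/b$. The outcomes are
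\[
Y=(\theta-\xi e_2)\phi(z)+\varepsilon=\big\{e_1+\xi(\theta'-e_2)\big\}\phi(z)+\varepsilon.
\]
Given the past, $\xi(\theta'-e_2)\sim N(0,v_2)$ for either value of $\xi$. Once again, the conditional law does not depend on $\xi$.

These outcome formulas are valid when $|e_1|/b$ and $|e_2|/b$ are at most $\ell/4$. If either bound fails, the policy idles the cell. Both $e_1$ and $e_2$ are centered Gaussian with variance at most $\eta^2\le\ell^{2\nu}/m$, so a failure in any cell has probability $o(1)$. We may thus analyze the ideal process in which the formulas always hold. Idle and anchor rounds yield pure noise. Consequently, \emph{the data of the ideal process are independent of $\xi$}, and every estimator satisfies
\begin{align}\label{eq:sign}
\Prob(\xi\tauhat\le0)\ge1/2-o(1).
\end{align}

Given $\mathcal G$, the coefficients $a_j=-e_{2j}/b$ are independent centered Gaussians with variances $(v_{1j}-v_{2j})/b^2$. By~\eqref{eq:info}, these are of order $\eta^2/b^2$. Lemma~\ref{lem:apparent} therefore applies with $a=\eta/b$. Here $a\le\ell/\sqrt m$ because $\ell^{\nu-1}\to0$, and $1/(a\sqrt{mk})=b/\sqrt m$.

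\subsubsection{Completing the proof}

\paragraph{Part (a):} Take
\[
\rho=m^{-\frac1{2(\nu-1)}},\qquad r=m^{-\frac1{2\gamma}},\qquad h^\nu=r/\sqrt m.
\]
Since $\gamma\le\nu-1$, we have $h\le\rho$. The conditions~\eqref{eq:quota} hold provided that
\[
n\ge Cm^{1/(2\alpha)}\qquad\text{and}\qquad n\ge Cm^{\frac{(1+\gamma)(2\nu+d_x)}{2\gamma\nu}}.
\]
For $\nu<2$, the second exponent is $\frac{2\nu+d_x}{2(\nu-1)}$, which is less than $\frac1{2\alpha}$. For $\nu=2$, it is less than $\frac1{2\alpha}$ once $\gamma$ is close to one. For $\nu>2$, it equals $(2\nu+d_x)/\nu$. In all cases, we may take $m$ to be a perfect $(d-1)$-th power with $m\asymp n^{2\alpha_-}$.

The bound~\eqref{eq:point} now reads $V_n(\delta_{u_0})\lesssim r/\sqrt m$. Since $z_0\notin Z$, we have $\mu^*(u_0)=\xi br$. Combining these facts with~\eqref{eq:sign}, the event
\[
\hn{\mu^*}\le1,\qquad|\tauhat-\mu^*(u_0)|\ge br\ge c\sqrt m\,V_n(\delta_{u_0})
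\]
has probability at least $0.48-o(1)$ under the prior~\eqref{eq:prior}. Hence it has probability at least $0.45$ under some fixed $\mu^*$ in the unit ball.

\paragraph{Part (b):} Take $\rho=1$, $\zeta=1$ and $r=\eta$. We can satisfy~\eqref{eq:quota} with $m\asymp n^{2\abar}$ and $mk\asymp n$. Then $r\asymp\sqrt{m/n}$. By~\eqref{eq:taylor},
\[
\|\LL_T-\LL_0-r\LL_1\|_*\lesssim r\big(r/\ell+m^{-1/2}\big)\lesssim r/\sqrt m.
\]
Lemma~\ref{lem:apparent} thus gives $V_n(\LL_T)\lesssim n^{-1/2}$. On the other hand, $\LL_T(\mu^*)=\xi br+m^{-1}\sum_j\theta_j\avg_{Z_j}\phi_j$, and the last term is $O_P(r/\sqrt m)$. By~\eqref{eq:sign}, the error is at least $br/2\asymp n^{\abar-1/2}$ with probability at least $1/2-o(1)$. We conclude as in part (a). \qed

\subsection{Proof of Proposition~\ref{prop:krr}}\label{sec:krr}

Use the sampling scheme of part (a), with block $3$ idle. For a small constant $\epsilon>0$, set
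\[
\rho^{\nu-1}=r^\gamma=\epsilon,\qquad h^\nu=\epsilon r,\qquad R=\epsilon\sqrt m,\qquad k=\lceil\epsilon^{-2}\ell^{-2\nu}\rceil.
\]
The conditions~\eqref{eq:quota} allow $m\asymp n^{(d-1)/(2\nu+d-1)}$.

Play block $1$ at height zero, and let $e_j=I_{1j}^{-1}\sum_{(1)}\phi_j(z)Y$ be the least-squares coefficient in cell $j$. Play block $2$ at heights $e_j\phi_j(z)/R$, idling a cell if $|e_j|/R>\ell/4$. Under $\mu^*=0$, Lemma~\ref{lem:apparent} applies with $a=1/(R\sqrt k)$. So~\eqref{eq:point} gives $V_n(\delta_{u_0})\le C\epsilon r$, with $C$ independent of $\epsilon$.

Consider the random function
\[
g(z,y)=\sum_je_j\phi_j(z)\chi(y/\ell)-R\lambda(y).
\]
By Lemma~\ref{lem:sob}(c), with probability $1-o(1)$ we have $\hn g\lesssim\ell^{-\nu}\sqrt{m/k}+R\le2R$. The function $g$ equals the least-squares fit on the quotas of block $1$, and vanishes at all other design points.

The vector $(Y_t-g(U_t))_t$ therefore consists of least-squares residuals and fresh noise. Given the design and $g$, it is centered Gaussian with covariance at most the identity. By~\eqref{eq:krr},
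\[
|\mukrr(u_0)-g(u_0)|\le C'\epsilon rR\qquad\text{with probability at least }0.9,
\]
where $C'$ does not depend on $\epsilon$. Since $g(u_0)=-rR$, choosing $\epsilon\le1/(2C')$ gives $|\mukrr(u_0)|\ge rR/2\asymp\sqrt m$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Write $\langle f,g\rangle_t=\sum_{i\le t}f(U_i)g(U_i)$, and let $\|\cdot\|_t$ be the associated seminorm. For each $\psi$ and each sign, the process
\[
\exp\Big(\pm\frac14\sum_{i\le t}\psi(U_i)\varepsilon_i-\frac1{32}\|\psi\|_t^2\Big)
\]
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ the function $\mu^*$ satisfies~\eqref{eq:constraint} at all times. We work on this event, fix $t$, and put $g=\muhat_t-\mu^*$. Then
\begin{align}\label{eq:basic}
\hn g\le2,\qquad\langle\psi,g\rangle_t\le\tfrac14\|\psi\|_t^2+8\Lambda\quad\text{for all }\psi\in\Dict_M.
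\end{align}

We will construct a localized function $\widetilde g$ that agrees with $g$ on the support of the target. The definition~\eqref{eq:V} then gives
\begin{align}\label{eq:goal}
|\LL(g)|=|\LL(\widetilde g)|\le V_t(\LL)\big(\hn{\widetilde g}+\|\widetilde g\|_t\big).
\end{align}

\subsubsection{Set-up for auxiliary results}

The first lemma shows that a relative approximation controls the empirical norm.

\begin{lemma}\label{lem:test}
Suppose that $\psi\in\Dict_M$ vanishes outside a set $\Omega$, and that $|\psi-g|\le|g|/4+2\eta$ on $\Omega$. If at most $N$ of the first $t$ rounds fall in $\Omega$, then $\|g1_\Omega\|_t\lesssim\sqrt\Lambda+\eta\sqrt N$.
\end{lemma}

\begin{proof}
Let $D=\|\psi-g1_\Omega\|_t$. By~\eqref{eq:basic}, $\frac34\|\psi\|_t^2\le D\|\psi\|_t+8\Lambda$, so that $\|\psi\|_t\le\frac43D+4\sqrt\Lambda$. Hence $\|g1_\Omega\|_t\le\frac73D+4\sqrt\Lambda$. Now substitute $D\le\frac14\|g1_\Omega\|_t+2\eta\sqrt N$ and rearrange.
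\end{proof}

\paragraph{A partition rule:} For a cube $Q$ of side $\ell$, let $E(Q)=C\ell^\nu|g|_Q$ be the bound on $\|g-P_Q\|_{L^\infty(Q)}$ from Lemma~\ref{lem:sob}(a). Given a window and a tolerance $\eta\ge n^{-1/2}$, subdivide the window recursively, splitting $Q$ into its $2^d$ children if and only if
\begin{align}\label{eq:split}
E(Q)>\eta\qquad\text{and}\qquad\inf_Q|g|<4E(Q).
\end{align}
A split cube has $\ell^\nu\gtrsim n^{-1/2}$, so there are $O(\log n)$ levels. On each leaf, $|g-P_Q|\le\max\{\eta,|g|/4\}$.

All windows used below have side at least $cn^{-1/(2\nu)}$, and $|P_Q|\lesssim1$ on $Q$. Rounding the coefficients of $P_Q$ therefore produces an admissible pair, at an additional error of at most $\eta$. Thus Lemma~\ref{lem:test} applies to any union of such windows with at most $M$ leaves in total. The number of leaves is at most the number of windows plus $2^d$ times the number of splits.

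We bound the number of splits in two ways. Over any family of windows of one size, the first condition in~\eqref{eq:split} and Lemma~\ref{lem:sob}(a) give
\begin{align}\label{eq:energy}
\#\{\text{split cubes of side }\ell\}\lesssim\ell^{2\nu}/\eta^2.
\end{align}
The second condition implies that $\inf_Q|g|\le C_2\ell^\nu$ for a constant $C_2$. We call a cube with this property \emph{critical}. The next lemma is the source of the dimension $d-1$.

\begin{lemma}\label{lem:critical}
There is a constant $C_3$ with the following property. Let $W$ be a window of side $\rho\gtrsim n^{-1/(2\nu)}$ such that $\|g\|_{L^\infty(W)}\ge C_3\sqrt{\log n}\,\rho^\nu$. Then for each $\ell\gtrsim n^{-1/(2\nu)}$, the number of critical dyadic subcubes of $W$ of side $\ell$ is at most $C(\rho/\ell)^{d-1}\log n$. If $\nu\le1$, there are none.
\end{lemma}
\noindent See Section~\ref{sec:critical} for the proof.

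\paragraph{A stopping rule:} For $u\in\U$ and $j\ge0$, let $W_j(u)$ be the triple of the dyadic cube of side $2^{-j}$ containing $u$. These windows are nested, and have sides $\rho_j=3\cdot2^{-j}$. Given a threshold $K\ge C_3\sqrt{\log n}$ and a last level $J\ge1$, stop at the first $j\le J$ such that
\begin{align}\label{eq:stop}
\|g\|_{L^\infty(W_j(u))}\ge K\rho_j^\nu,
\end{align}
and call that window \emph{regular}. If there is no such $j$, stop at level $J$. Lemma~\ref{lem:critical} applies to regular windows.

Since $|g|\lesssim1$, condition~\eqref{eq:stop} fails at $j=0$. It therefore fails at the level preceding any stopping window $W$. If $W$ has side $\rho$, this gives
\begin{align}\label{eq:size}
\|g\|_{L^\infty(W)}\le2^\nu K\rho^\nu.
\end{align}
Let $\chi_W$ be a rescaled copy of a fixed smooth cutoff with values in $[0,1]$. We take it equal to one on the central dyadic cube of $W$, and supported as in Lemma~\ref{lem:sob}(c).

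\subsubsection{Proof of part (a)}

Put $m=n^{2\alpha}$ and $K=C_3\sqrt{m\log n}$, and choose $J$ with $\rho_J^\nu\asymp n^{-1/2}$. Let $W$ be the stopping window of $u$, with side $\rho$, and set $\widetilde g=\chi_Wg$. By~\eqref{eq:size} and Lemma~\ref{lem:sob}(c), $\hn{\widetilde g}\lesssim K$. Also $\Lambda\lesssim m\log^3n+\log(1/\delta)$. By~\eqref{eq:goal}, it suffices to prove that
\begin{align}\label{eq:need}
\|g1_W\|_t\lesssim K+\sqrt\Lambda.
\end{align}
If $W$ is not regular, then $|g|\lesssim Kn^{-1/2}$ on $W$, and~\eqref{eq:need} follows. Assume from now on that $W$ is regular.

\paragraph{Case I: $d=1$ or $\nu\le1$.} Take $\eta=n^{-1/2}$. By Lemma~\ref{lem:critical}, there are $O(\log n)$ splits at each of $O(\log n)$ levels. Lemma~\ref{lem:test} with $N=n$ gives~\eqref{eq:need}.

\paragraph{Case II: $d\ge2$ and $\nu>1$.} Let $\rho_*=m^{-1/(2(\nu-1))}$.

Suppose first that $\rho\ge\rho_*$. Then $\|g\|_{L^\infty(W)}\ge K\rho^\nu\ge C_3\sqrt{\log n}\,\rho$. Since $g$ has bounded Lipschitz constant, $\inf_W|g|\ge K\rho^\nu/2$. Thus $W$ is not critical and is never split. Lemma~\ref{lem:test} applies with $\eta=n^{-1/2}$ and $N=n$.

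Suppose next that $\rho<\rho_*$. Set $\ell_*=\rho_*m^{-1/(d-1)}$ and $\eta=\ell_*^\nu/\sqrt m$. The definition of $\alpha$ says exactly that
\begin{align}\label{eq:balance}
n\rho_*^{d_x}\eta^2=m.
\end{align}
In particular, $\eta\ge n^{-1/2}$. We use Lemma~\ref{lem:critical} for large cubes and~\eqref{eq:energy} for small ones. Summing over dyadic side lengths, the number of splits is at most a constant times
\[
\sum_{\ell\ge\ell_*}\Big(\frac{\rho_*}{\ell}\Big)^{d-1}\log n+\sum_{\ell<\ell_*}\frac{\ell^{2\nu}}{\eta^2}\lesssim m\log n.
\]
Hence there are at most $M$ leaves.

Apply Bernstein's inequality and a union bound over a grid of the state space. With probability at least $1-\delta/2$, every cube of side $\rho_*$ in the state space contains at most $N\lesssim n\rho_*^{d_x}+\log(n/\delta)$ of the states. On this event, \eqref{eq:balance} gives $N\eta^2\lesssim m+\log(n/\delta)$. Lemma~\ref{lem:test} again yields~\eqref{eq:need}.

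Neither of the two events depends on $u$ or $t$, which proves part (a). \qed

\subsubsection{Proof of part (b)}

Put $m=n^{2\abar}$, $\ell_*=m^{-1/(d-1)}$ and $\eta=\ell_*^\nu/\sqrt m$. The definition of $\abar$ gives $n\eta^2=m$. Take $K=C_3\sqrt{\log n}$, and choose $J$ with $\rho_J\asymp\ell_*$.

Collect the stopping windows of all points on the graph of $T$, and let $\Omega$ be their union. Since $T$ is Lipschitz, the number of these windows at level $j$ is $N_j\lesssim\rho_j^{-(d-1)}$. In particular, there are $O(m)$ windows in total.

Cubes of side $\ell>\rho_J$ occur only in regular windows. By Lemma~\ref{lem:critical} and~\eqref{eq:energy}, the total number of splits is at most a constant times
\[
\sum_{j\le J}\Big\{\sum_{\ell>\rho_J}N_j\Big(\frac{\rho_j}\ell\Big)^{d-1}\log n+\sum_{\ell\le\rho_J}\frac{\ell^{2\nu}}{\eta^2}\Big\}\lesssim m\log^2n.
\]
Lemma~\ref{lem:test} with $N=n$ gives $\|g1_\Omega\|_t\lesssim\sqrt\Lambda+\sqrt m$.

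Order the windows from coarse to fine, and define
\[
\widetilde g=g\Big(1-\prod_W(1-\chi_W)\Big)=\sum_Wg\,\widetilde\chi_W,\qquad\widetilde\chi_W=\chi_W\prod_{W'\text{ before }W}(1-\chi_{W'}).
\]
Then $\widetilde g=g$ on the graph of $T$, and $|\widetilde g|\le|g|1_\Omega$.

A window $W$ at level $j$ meets $O(1)$ windows at each level $i\le j$. By the Leibniz rule, the derivatives of $\widetilde\chi_W$ of order $q\le\lceil s\rceil$ are bounded by $(C\sum_{i\le j}\rho_i^{-1})^q\lesssim\rho_j^{-q}$. Applying Lemma~\ref{lem:sob}(c) and~\eqref{eq:size} one level at a time gives
\[
\hn{\widetilde g}\lesssim K\sum_{j\le J}\sqrt{N_j}\lesssim\sqrt{m\log n}.
\]
Substituting both bounds into~\eqref{eq:goal} proves part (b). \qed

\subsubsection{Proof of Lemma~\ref{lem:critical}}\label{sec:critical}

The idea is that a truncated version of $\log|g|$ has small total variation on $W$, whereas each critical cube uses up a definite amount of it.

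Rescale $W$ to the unit cube and divide $g$ by $\rho^\nu$, and call the result $G$. By Lemma~\ref{lem:sob}(b), we can write $G=P+H$, where $P$ is the Taylor polynomial of degree $p$ at the origin and
\[
\|H\|_{C^p}\le B:=C\sqrt{\log n}.
\]
We may assume that $B\ge\max\{C_2,1\}$. With $\tau=\ell/\rho$, a critical cube becomes a cube of side $\tau$ containing a point where $|G|\le C_2\tau^\nu\le B\tau^p$.

Write $P=\sum_{i\le p}P_i$ with $P_i$ homogeneous of degree $i$, and let $\|P_i\|$ be the maximum of $|P_i|$ on the unit sphere. For a large constant $A$, choose $j$ to maximize $A^j\|P_j\|$. Since $\|G\|_\infty\ge C_3\sqrt{\log n}$, taking $C_3$ large in terms of $A$ ensures that $\|P_j\|\ge AB$. We also have $\|P_i\|\le\|P_j\|/A$ for $i>j$. Hence, for every unit vector $e$,
\begin{align}\label{eq:dominant}
\big|\partial_e^jG-j!\,P_j(e)\big|\le C\|P_j\|/A\qquad\text{on the unit cube},
\end{align}
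with $C$ independent of $A$.

If $j=0$, then $|G|\ge\|P_0\|/2>B$, and no cube is critical. This is always the case when $\nu\le1$, since then $p=0$. Assume from now on that $j\ge1$, and put $F=\log(|G|+\tau^p)$.\paragraph{Total variation of $F$:} The polynomial $\det(e_1,\dots,e_d)\prod_iP_j(e_i)$ is not identically zero. By compactness of the set of forms of unit norm, there are unit vectors $e_1,\dots,e_d$ with
\[
|\det(e_1,\dots,e_d)|\ge c\qquad\text{and}\qquad|P_j(e_i)|\ge c\|P_j\|\ \text{ for all }i.
\]
For large $A$, \eqref{eq:dominant} gives $|\partial_{e_i}^jG|\ge c\|P_j\|/2$ throughout the cube. By Rolle's theorem, $G$ has at most $j$ monotone pieces on any segment parallel to $e_i$. The variation of $F$ on such a segment is therefore at most $2j\log(1+\|G\|_\infty/\tau^p)\lesssim\log n$. Integrating over parallel segments and using the determinant bound, we obtain
\begin{align}\label{eq:tv}
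\int_{[0,1]^d}|\nabla F|\lesssim\log n.
\end{align}

\paragraph{Contribution of a critical cube:} Let $Q$ be critical, and let $v\in Q$ satisfy $|G(v)|\le2B\tau^p$. Put
\[
S=\sum_{i=1}^p\tau^i|\nabla^iG(v)|.
\]
The term $i=j$ shows that $S\ge cAB\tau^p$. On $Q$, the remainder in the degree-$p$ Taylor expansion of $G$ at $v$ is $O(B\tau^p)$, and its gradient is $O(B\tau^{p-1})$. By equivalence of norms on polynomials, for large $A$ we have
\[
\sup_Q|G|+\tau^p\lesssim S\qquad\text{and}\qquad\avg_Q|\nabla G|\ge cS/\tau-CB\tau^{p-1}\gtrsim S/\tau.
\]
Since $|\nabla F|=|\nabla G|/(|G|+\tau^p)$ almost everywhere, it follows that $\int_Q|\nabla F|\gtrsim\tau^{d-1}$. Comparing with~\eqref{eq:tv} proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:binary}}\label{sec:binary}

When $d=1$ or $\nu\le1$, the proof of Theorem~\ref{thm:upper}(a) does not use the law of the states. It applies unchanged with all sums restricted to the observed rounds.

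For the lower bound, take the policy of Theorem~\ref{thm:lower}(a) with $d_x=0$ and $N$ rounds, and regard its actions as requests. Let $\tau=c/\sqrt N$. The binary policy serves the requests in order. It treats the first arriving state within sup-distance $\tau$ of the pending request, and reports the outcome to the original policy. Each round succeeds with probability at least $\tau^d$. If $n\tau^d\ge2N$, then all requests are served with probability $1-o(1)$. This allows $N\asymp n^{2/(d+2)}$.

Compare this experiment with one in which each outcome has the mean at the requested point. Functions in the unit ball are uniformly Lipschitz, so the Kullback--Leibler divergence between the two is $O(N\tau^2)$. For small $c$, their total variation distance is at most $0.05$. When all requests are served, the data in the comparison experiment are a randomization of the data in the original $N$-round experiment. Theorem~\ref{thm:lower}(a) therefore applies to them.

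Finally, moving the requests to the treated states changes the empirical norm of any $f$ by at most $C\tau\sqrt N\hn f$. For small $c$, the two risk functionals thus agree within a factor of two. So every estimator errs by at least $cN^{\alpha_0}V_n(\delta_{u_0})$ with probability at least $0.4-o(1)$, under some $\mu^*$ in the unit ball. \qed

\section{Discussion}

We have studied how far the kernel risk functional remains a valid benchmark when data are collected adaptively. For point evaluation in Sobolev spaces, it survives up to logarithms exactly when $d=1$ or $\nu\le1$. Otherwise three batches can make it polynomially too optimistic for every estimator. Several questions remain.
\begin{itemize}
\item Our exponents for point evaluation can differ when $d_x(\nu-2)>2\nu^2$. We have also not determined the exponent for binary treatments, or for policy values with $\nu\le1$ or with several action coordinates.
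\item The estimator in Theorem~\ref{thm:upper} solves a convex program with superpolynomially many constraints, and we have not addressed its computation. It would be useful to know whether ridge regression with a larger penalty attains the same exponents. We also leave open the behavior of the posterior mean when $d=1$ or $\nu\le1$.
\item The price is a worst case over behavioral policies. Our lower bounds do not show that a particular algorithm, such as Thompson sampling or an upper confidence bound rule, incurs it. A checkable condition on the policy that excludes the mechanism of Section~\ref{sec:example} would help in designing adaptive experiments.
\end{itemize}

\begin{thebibliography}{MDWB23}\small

\bibitem[Abb12]{AY} Y.~Abbasi-Yadkori. \emph{Online learning for linearly parametrized control problems}. PhD thesis, University of Alberta, 2012.

\bibitem[APS11]{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

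\bibitem[BS67]{BS} M.~\v S.~Birman and M.~Z.~Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat.\ Sbornik}, 73, 1967.

\bibitem[CT07]{CT} E.~Cand\`es and T.~Tao. The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann.\ Statist.}, 35, 2007.

\bibitem[CG17]{CG} S.~R.~Chowdhury and A.~Gopalan. On kernelized multi-armed bandits. \emph{ICML}, 2017.

\bibitem[DMST18]{DMST} Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.

\bibitem[Don94]{Don} D.~L.~Donoho. Statistical estimation and optimal recovery. \emph{Ann.\ Statist.}, 22, 1994.

\bibitem[DS80]{DS} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math.\ Comp.}, 34, 1980.

\bibitem[Had+21]{HHZWA} V.~Hadad, D.~A.~Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{Proc.\ Natl.\ Acad.\ Sci.}, 118, 2021.

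\bibitem[JBG20]{JBG} D.~Janz, D.~R.~Burt, and J.~Gonz\'alez. Bandit optimisation of functions in the Mat\'ern kernel RKHS. \emph{AISTATS}, 2020.

\bibitem[Kha+21]{KDLMW} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J.~Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

\bibitem[Lat23]{Lat} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.

\bibitem[Lei+26]{LBKRK} J.~Leiner, A.~Bibaut, N.~Kallus, A.~Ramdas, and K.~Khamaru. Adaptive inference for functionals of M-estimands. arXiv:2609.39274, 2026.

\bibitem[Lin+23]{LYGKZ} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H.~Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. \emph{NeurIPS}, 2023.

\bibitem[MDWB23]{MDWB} W.~Mou, P.~Ding, M.~J.~Wainwright, and P.~L.~Bartlett. Kernel-based off-policy estimation without overlap: Instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.

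\bibitem[Nem85]{Nem} A.~S.~Nemirovskii. Nonparametric estimation of smooth regression functions. \emph{Soviet J.\ Comput.\ Systems Sci.}, 23, 1985.

\bibitem[VKP21]{VKP} S.~Vakili, K.~Khezeli, and V.~Picheny. On information gain and regret bounds in Gaussian process bandits. \emph{AISTATS}, 2021.

\bibitem[VSJ21]{VSJ} S.~Vakili, J.~Scarlett, and T.~Javidi. Open problem: Tight online confidence intervals for RKHS elements. \emph{COLT}, 2021.

\bibitem[WWR23]{WWR} J.~Whitehouse, Z.~S.~Wu, and A.~Ramdas. On the sublinear regret of GP-UCB. \emph{NeurIPS}, 2023.

\bibitem[Yom84]{Yom} Y.~Yomdin. The set of zeroes of an ``almost polynomial'' function. \emph{Proc.\ Amer.\ Math.\ Soc.}, 90, 1984.

\bibitem[ZJM20]{ZJM} K.~W.~Zhang, L.~Janson, and S.~A.~Murphy. Inference for batched bandits. \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sob}}\label{app}

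For integer $s$, the seminorm is $|f|_Q^2=\int_Q|\nabla^sf|^2$. For $s=q+\vartheta$ with $q$ an integer and $0<\vartheta<1$, it is
\[
|f|_Q^2=\int_Q\int_Q\frac{|\nabla^qf(u)-\nabla^qf(u')|^2}{|u-u'|^{d+2\vartheta}}\,du\,du'.
\]
Rescaling a cube of side $\ell$ to the unit cube multiplies the seminorm by $\ell^{s-d/2}=\ell^\nu$.

\paragraph{Part (a):} On the unit cube, the Bramble--Hilbert lemma, including its fractional form~\cite{DS}, gives a polynomial $P$ of degree less than $s$ with $\|f-P\|_{H^s(Q)}\lesssim|f|_Q$. Since $p<\nu$, the space $H^s(Q)$ embeds in $C^p(Q)$. Scaling gives the first claim. The second follows from the integral form of the seminorm.

\paragraph{Part (b):} By Fourier inversion and the Cauchy--Schwarz inequality, $\|f\|_{C^p}\lesssim\hn f$. For $|u-u'|=v$, the same argument gives
\[
|\nabla^pf(u)-\nabla^pf(u')|^2\lesssim\hn f^2\int_{\R^d}\frac{\min\{1,v^2|\omega|^2\}}{(1+|\omega|^2)^{s-p}}\,d\omega.
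\]
The integral is $O(v^{2(\nu-p)})$ if $\nu-p<1$, and $O(v^2\log(e+1/v))$ if $\nu-p=1$.

\paragraph{Part (c):} For $\ell\le3$, we have $\|F\|_{H^s}\lesssim\ell^{-\nu}\|F(\ell\,\cdot)\|_{H^s}$, so it suffices to treat unit cubes. Multiplication by a smooth cutoff supported away from the boundary maps $H^s(Q_i)$ boundedly into $H^s(\R^d)$. Also $\|f_i\|_{H^s(Q_i)}\lesssim\|f_i\|_{L^2(Q_i)}+|f_i|_{Q_i}$. Each point, and hence each pair of points, meets boundedly many of the supports. The squared norm of the sum is therefore at most a constant times the sum of the squared norms. \qed

\end{document}
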